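\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Recurrent Orbits and Approximating Two-Cycles\\ in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\emp}[1]{\textbf{#1}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $f_1,f_2$ be smooth flows on a closed oriented three-manifold. Suppose that they are nowhere parallel, and that every orbit of $f_1$ meets a point where $f_1,f_2,[f_1,f_2]$ are independent. Then every orbit of $f_1$ can be closed into a two-cycle by one arbitrarily short pulse of $f_2$, unless its $\omega$-limit set lies on a Lipschitz surface. Every ergodic measure of $f_1$ with a nonzero Lyapunov exponent is carried by a closed orbit or is a limit of two-cycles. If $f_1$ preserves volume, a Baire generic point lies on a two-cycle, a closed orbit or an invariant torus. The tori can be omitted if the manifold is $S^3$ and $f_2$ also preserves volume. Neither flow is perturbed.
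\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-Flows, Twist Points and Two-Cycles}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $M$ be a closed, connected, oriented Riemannian three-manifold. We study the switching system
$$x'\in\{f_1(x),f_2(x)\},$$
where $f_1,f_2$ are $C^\infty$ vector fields with flows $\phi_1^t,\phi_2^t$. Bounded motions in $\R^3$ are included by cutting off the fields and passing to $S^3$. Orbits, zeros, limit sets and invariance refer to $f_1$ unless another field is named.

A \emp{two-cycle} is a periodic trajectory given by a solution of
$$\phi_2^t(\phi_1^s x)=x,\qquad s,t>0 .$$
Its $f_1$ segment is the \emp{coasting arc}, and its $f_2$ segment is the \emp{pulse}, of length $t$. A point is \emp{closable} if it lies on the coasting arcs of two-cycles with arbitrarily short pulses.

A point $p$ is \emp{recurrent} if $p\in\alpha(p)\cap\omega(p)$. Both limit sets then equal its orbit closure $K(p)$. The flow is \emp{nonwandering} if recurrent points are dense, as they are when it preserves volume; they then form a residual set. A property is \emp{generic} if it holds on a residual set.

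A \emp{twist point} is a point where $f_1,f_2,[f_1,f_2]$ are linearly independent. The pair is \emp{twisted} along an invariant set $K$ if $f_1,f_2$ are independent on $K$ and every orbit in $K$ contains a twist point. Being twisted along $M$ is an open condition. By Thom's transversality theorem it is dense among nowhere parallel pairs, since an orbit without twist points makes $\det(f_1,f_2,[f_1,f_2])$ and its first three derivatives along $f_1$ vanish.

Johnson \cite{J1} obtained two-cycles near nondegenerate stasis points, where $f_1$ and $f_2$ are opposed, and extended this to several flows in \cite{J2}. He asked whether two-cycles in higher dimensions must be accompanied by stasis points, as they are in the plane. They need not be. The fields $(\cos z,\sin z,1)$ and $(0,0,-1)$ are never parallel, and every point of $\R^3$ is on a two-cycle. This leaves the problem of finding what else forces two-cycles.

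We show that in dimension three recurrence forces them, with exceptions that are two-dimensional. Twisted pairs are treated in Theorem~\ref{PB} for arbitrary flows, in Theorem~\ref{exponent} for dissipative flows, and in Theorem~\ref{conservative} for conservative flows. Theorem~\ref{generic} replaces twisting by a generic choice of $f_2$. The field $f_1$ is never changed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sheets in the Flow}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section concerns $f_1$ alone. Let $v$ be an auxiliary smooth field with flow $\phi_v^t$. A \emp{$\delta$-chord} for $v$ is an ordered pair $(a,b)$ of distinct points with
$$d(\phi_v^t a,b)<\delta t\quad\hbox{for some } 0<t<\delta .$$
This is an open condition on $(a,b)$. A compact set $K$ is a \emp{sheet} for $v$ if $v\ne0$ on $K$ and, for some $\delta$, no $\delta$-chord has both ends in $K$. When $K$ has no isolated points, the second requirement implies the first.

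Near a point where $v\neq0$, take flow-box coordinates $(u,z)\in\R^2\times\R$ with $v=\partial_z$. Given $\delta$, there are a smaller box and a constant $L$ such that every pair $(a,b)$ in that box which is not a $\delta$-chord satisfies
\begin{equation}\label{cone}
z(b)-z(a)\le L\,|u(b)-u(a)|.
\end{equation}
To see this, take $t=z(b)-z(a)$ when this is positive. Thus a sheet is locally contained in the graph of a Lipschitz function $z=k(u)$.

We use the following form of Maier's theorems \cite{Ma}, \cite[Chapter 2]{NZ}.

\begin{quote}
For a continuous flow on a closed orientable surface, let $p$ be recurrent and neither fixed nor periodic. If $x\in\omega(p)$ and $\omega(x)$ contains a point that is not fixed, then $\omega(x)=\omega(p)$.
\end{quote}

An \emp{exceptional} minimal set of a surface flow is one that is locally the product of a Cantor set and an arc. The projection in the next proof adapts Hirsch's treatment of limit sets of competitive systems \cite{Hi}.

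\begin{theorem}\label{surface}
An invariant sheet $K$ lies on a two-sided Lipschitz surface $S\subset M$, and the flow on $K$ is the restriction of a continuous flow on a closed orientable surface. If $K=K(p)$ with $p$ recurrent, and $K$ contains no zero, then $K$ is a closed orbit, a torus or an exceptional minimal set.
\end{theorem}

\begin{proof}
Cover $K$ by finitely many flow boxes for $v$, in each of which $K$ lies on a Lipschitz graph $z=k_i(u)$. Put $\tau_i=z-k_i(u)$. Choose smooth $\rho_i\geq 0$ supported in the boxes with $\sum\rho_i=1$ near $K$, and let $\tau=\sum\rho_i\tau_i$. This function is Lipschitz and vanishes on $K$. Near $K$ its derivative along $v$ is the continuous function
$$1+\sum (v\rho_i)\,\tau_i ,$$
which exceeds $1/2$ on some open neighborhood of $K$. Let $S$ be the zero set of $\tau$ in that neighborhood.

Near each of its points, $S$ is a Lipschitz graph over $u$. The maps $u$ are charts on $S$, and their transition maps are holonomies of $v$. So they give $S$ an abstract smooth structure. It is two-sided because of $v$, and hence orientable.

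In these charts $\xi=du(f_1)$ defines a locally Lipschitz vector field on $S$. The orbits of $f_1$ in $K$ are integral curves of $\xi$. Cut $\xi$ off outside a neighborhood of $K$, enclose its support in the interior of a compact subsurface, and double that subsurface. This gives the required surface flow.

Now let $K=K(p)$ have no zeros and not be a closed orbit. By Maier's theorem it is minimal. Its boundary in the surface is closed and invariant, so is either empty or all of $K$. In the first case $K$ is a closed orientable surface with a nonvanishing vector field, hence a torus. In the second case $K$ is nowhere dense. Its intersection with an open transversal has no isolated points, by recurrence, so $K$ is exceptional.
\end{proof}

Exceptional sheets do occur in smooth conservative flows; suspended Aubry--Mather Cantor sets are examples. We show next that generic points avoid them. Say that $f_1$ has \emp{tame zeros} if its zeros, if any, are hyperbolic, and no branch of a one-dimensional stable or unstable manifold of a zero converges to a zero in both time directions. The permuted partitions in the proof come from the known link between Lyapunov stability and adding machines \cite{BS}.

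\begin{theorem}\label{rare}
Let $f_1$ be nonwandering with tame zeros. There is a residual set $\mathcal G$ of recurrent points with the following property. If $p\in\mathcal G$ and $K(p)$ is a sheet for some field $v$, then $K(p)$ is a closed orbit or a torus.
\end{theorem}

\begin{proof}
Fix a countable base for $M$. For each basic set, the union of the orbits meeting it is open, and so has nowhere dense boundary. Let $\mathcal G$ consist of the recurrent points that are not zeros and lie on none of these boundaries. For $p\in\mathcal G$ and $K=K(p)$ we have:
\begin{quote}
$(*)$ For each open $\Omega\supset K$ there is an open $B\ni p$ such that every orbit meeting $B$ lies in $\Omega$.
\end{quote}
Indeed, cover $M\setminus\Omega$ by finitely many basic sets missing $K$. The point $p$ is outside the closure of the union of the orbits that meet them.

Suppose $K$ is a sheet and not a closed orbit. Let $S$ and $\xi$ be as in Theorem~\ref{surface}.

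\smallskip
\emph{There is no zero in $K$.} A zero $\sigma\in K$ is a saddle, since the flow is nonwandering. Reversing time if necessary, assume its unstable manifold has dimension one. The orbit of $p$ is not in $W^s(\sigma)$ but passes arbitrarily near $\sigma$. So $K$ contains an unstable branch $\Gamma$ of $\sigma$.

The set $\omega(\Gamma)$ is connected and is not a single zero. It therefore contains a point that is not a zero, and Maier's theorem gives $\omega(\Gamma)=K$. Thus $\Gamma$ meets every set $B$ in $(*)$. By the Hartman--Grobman theorem, each point of $W^s_{\rm loc}(\sigma)$ is a limit of points whose orbits follow $\Gamma$ into $B$. Hence $W^s_{\rm loc}(\sigma)\subset\overline\Omega$ for every $\Omega$, and so $W^s_{\rm loc}(\sigma)\subset K$. This two-dimensional disk is open in $S$ by invariance of domain. The orbit of $p$ must then enter it, a contradiction.

\smallskip
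By Theorem~\ref{surface}, it remains to rule out an exceptional $K$. Suppose $K$ is exceptional. Choose a compact smooth arc $C\subset S$ through $p$, transverse to $\xi$, with its ends off $K$. Then $P=K\cap C$ is a Cantor set, and the first return map $R:P\to P$ is a homeomorphism without periodic points.

\smallskip
\emph{There are arbitrarily fine finite partitions of $P$ into open and closed sets which are permuted by $R$.} For small $r$ the rectangle
$$Q=\{\phi_v^z x: x\in C,\ |z|\le r\}$$
has smooth interior and is transverse to $f_1$. It meets $K$ exactly in $P$, which lies in its interior. By minimality and transversality, every point near $K$ reaches the interior of $Q$ in both time directions.

Take $\Omega$ small and disjoint from the boundary of $Q$, and let $N\subset\Omega$ be the union of the orbits meeting $B$. This set is open and invariant, and it contains $K$ by minimality. So $N\cap Q$ is a global cross-section for the flow in $N$. Its return map is a homeomorphism extending $R$, and it permutes the components of $N\cap Q$. Finitely many components meet $P$, and their traces on $P$ form a permuted partition. Since $P$ is totally disconnected, the diameters tend to zero as $\Omega$ shrinks to $K$.

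\smallskip
\emph{Such partitions cannot exist.} A gap is a component of $C\setminus P$ with both ends in $P$. Locally $R$ is the restriction of a holonomy of $\xi$ between subarcs of $C$, and these holonomies preserve membership in $P$. By compactness there is $\eta>0$ such that $R$ takes the ends of any gap shorter than $\eta$ to the ends of a gap.

Take a permuted partition of mesh less than $\eta$, and a gap whose ends $a,b$ lie in one piece. By induction, $R^ka$ and $R^kb$ bound a gap for every $k\ge0$. These gaps are distinct because $R$ has no periodic points, so their lengths tend to zero. But some other permuted partition separates $a$ from $b$. It keeps $R^ka$ and $R^kb$ in different pieces, a definite distance apart. This is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-Cycles from Chords}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Controllability arguments produce periodic trajectories in conservative systems \cite{Lo} and inside control sets \cite{CK}, with as many switches as are needed. A single pulse has only two parameters, its length and the moment at which it starts. The idea is that in dimension three these suffice to reach an open cone of neighboring orbits. An orbit which cannot be closed must avoid its own cones, and so its limit set is a sheet.

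Fix $q$ and $T>0$, and suppose $f_1,f_2$ are independent at $\phi_1^sq$ for $|s|\le T$. Let $Y_s=(\phi_1^s)^*f_2$, so that the flow of $Y_s$ is $\phi_1^{-s}\phi_2^t\phi_1^s$. We measure angles at $q$ after projecting to the oriented plane $f_1(q)^\perp$. Let $\theta_q(s)$ be the continuous angle from $f_2(q)$ to $Y_s(q)$, with $\theta_q(0)=0$. Since $\partial_sY_s=(\phi_1^s)^*[f_1,f_2]$, we have $\theta_q'(s)\ne0$ exactly when $\phi_1^sq$ is a twist point.

A field $v$ is \emp{admissible} at $q$ if $v(q)$ is independent of $f_1(q)$, and the angle from $f_2(q)$ to $v(q)$ has a value $\beta$ strictly between the minimum and maximum of $\theta_q$ on $[-T,T]$. At a twist point, $f_2$ itself is admissible for small $T$.

\begin{theorem}\label{pulse}
Let $v$ be admissible at $q$. For every $\epsilon>0$ there is $\delta>0$ such that each $\delta$-chord $(a,b)$ for $v$ with $d(a,q)<\delta$ satisfies
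$$\phi_2^t(\phi_1^s a)=\phi_1^{s'}b$$
for some $0<t<\epsilon$ and $|s|,|s'|\le T+1$.
\end{theorem}

\begin{proof}
It suffices to take any $\delta_n$-chords $(a_n,b_n)$ with $\delta_n\to0$ and $a_n\to q$, and to prove the conclusion for large $n$. If $t_n$ are their times, then $(b_n-a_n)/t_n\to v(q)$ in any chart.

Take a flow box for $f_1$ at $q$, with transverse coordinate $w\in\R^2$. Arrange that $dw$ is an orientation preserving similarity on $f_1(q)^\perp$, with $dw(v(q))=(1,0)$. Let
$$c_n(\lambda,s)=\phi_1^{-s}\phi_2^{\lambda t_n}\phi_1^s(a_n),\qquad
G_n(\lambda,s)=\frac{w(c_n(\lambda,s))-w(b_n)}{t_n}.$$
Uniformly on compact sets, $G_n$ converges to
$$G(\lambda,s)=\lambda\,dw(Y_s(q))-(1,0).$$

For small $\eta\in(0,\pi/2)$ there is an interval $J\subset[-T,T]$ on which $|\theta_q-\beta|\le\eta$, with the values $\beta-\eta$ and $\beta+\eta$ at its two ends. For $\lambda>0$, the second component of $G$ has opposite strict signs at these ends. The first component is negative throughout $J$ for a small $\lambda_->0$, and positive throughout $J$ for a large $\lambda_+$.

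For large $n$, the map $G_n$ has the same signs on the sides of $[\lambda_-,\lambda_+]\times J$. By the Poincar\'e--Miranda theorem it has a zero there. At this zero $c_n=\phi_1^{r_n}b_n$ with $r_n\to0$. Take $t=\lambda t_n$ and $s'=s+r_n$.
\end{proof}

If moreover $a=\phi_1^rb$ with $r>2T+2$, this produces a two-cycle. Its coasting arc is the orbit segment from $b$ to $a$, with each end moved by time at most $T+1$.

We now obtain a Poincar\'e--Bendixson alternative for two-flows.

\begin{theorem}\label{PB}
Let $p\in M$, and let the pair be twisted along $K=\omega(p)$. Then the orbit of $p$ contains the coasting arcs of two-cycles with arbitrarily short pulses, or else $K$ is a sheet. If $p$ is recurrent and not closable, then $K$ is a closed orbit, a Lipschitz torus, or an exceptional minimal set on a Lipschitz surface.
\end{theorem}

\begin{proof}
By compactness there is one $T$ such that $\theta_q$ is nonconstant on $[-T,T]$ for every $q\in K$. Its mean $\bar\theta(q)$ over this interval is smooth near $K$, and lies strictly between its extreme values.

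Let $\kappa:M\to[0,1]$ be any smooth function that vanishes only at twist points, for instance $\kappa\equiv1$. Near $K$, let $v_\kappa$ be $f_2$ rotated about the axis $f_1$ through the angle $\kappa\bar\theta$, and extend it to $M$. Since $\theta_q(0)=0$, this field is admissible at every point of $K$. Given $\epsilon$, a finite cover of $K$ provides one $\delta$ for which Theorem~\ref{pulse} applies to all $\delta$-chords sufficiently near $K$.

Suppose $K$ is not a sheet for $v_\kappa$. Then it contains a $\delta$-chord $(a,b)$. The orbit of $p$ passes arbitrarily near $b$, and arbitrarily much later it passes arbitrarily near $a$. The two passages again form a $\delta$-chord, and they give a two-cycle with pulse shorter than $\epsilon$.

If $p$ is recurrent, take the first passage before time $-T-1$ and the second after time $T+1$. The coasting arc then contains $p$. So if $p$ is recurrent and not closable, $K$ is a sheet for every $v_\kappa$, and Theorem~\ref{surface} applies.
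\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-Cycle Approximation to Recurrence}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Recurrence alone does not give closed orbits. There are smooth flows on $S^3$ with no zeros or closed orbits \cite{Ku}, and even volume preserving ones \cite{Se}. Closing lemmas create closed orbits by changing the field. This can be done in the $C^1$ topology \cite{PR}, and in the $C^\infty$ topology for three-dimensional Reeb flows \cite{Ir} and geodesible volume preserving flows \cite{CEP}.

For a fixed system, Katok's closing theorem \cite{Ka} and its version for flows \cite{LY} require all Lyapunov exponents transverse to the orbits to be nonzero. Crovisier and Pujals \cite{CP} need only one negative exponent, for disk maps whose stable manifolds separate the disk. For two-cycles, one nonzero exponent and one twist point suffice. Below, a two-cycle is identified with the probability measure given by time along it.

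\begin{theorem}\label{exponent}
Let $\mu$ be an ergodic probability measure for $f_1$ whose support $K$ contains a twist point and is not a closed orbit. Suppose $\mu$ has a nonzero Lyapunov exponent. Then $\mu$ is a weak limit of two-cycles whose pulse lengths tend to zero. They can be taken in any neighborhood of $K$.
\end{theorem}

\begin{proof}
Reversing both fields only reverses the direction of each two-cycle, so we may assume there is a negative exponent. Fix a twist point $q\in K$ and take $v=f_2$. Fix $\eta>0$. Let $\mathcal B$ be the set of points whose forward orbits stay within $\eta$ of $K$ and equidistribute to $\mu$.

Suppose that for every $\delta$ there is a $\delta$-chord $(a,y)$ with $a\in K$, $d(a,q)<\delta$ and $y\in\mathcal B$. The orbit of $y$ comes arbitrarily near $a$ at arbitrarily late times. Theorem~\ref{pulse} closes these long segments into two-cycles with short pulses. Their measures are as near $\mu$ as we wish, and for small $\delta$ they stay within $2\eta$ of $K$. It therefore suffices to show that such chords exist.

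If they do not, then (\ref{cone}) gives a flow box $V$ for $f_2$ about $q$ in which
\begin{equation}\label{below}
z(y)-z(a)\le L\,|u(y)-u(a)|\qquad(a\in K\cap V,\ y\in\mathcal B\cap V).
\end{equation}

Almost every $x$ lies in $K\cap\mathcal B$. By Pesin's stable manifold theorem \cite{Ru}, almost every $x$ also lies on a $C^1$ arc whose points approach the orbit of $x$ exponentially, and whose tangent at $x$ has negative exponent. This tangent is not parallel to $f_1(x)$, since the orbit of $x$ keeps returning near $q$, where $f_1\ne0$. Flowing a short piece of the arc for times $|s|\le1$ gives, near $x$, a $C^1$ surface $\Sigma_x\subset\mathcal B$.

For $x\in V$, inequality (\ref{below}) with $a=x$ shows that $\partial_z$ is not tangent to $\Sigma_x$ at $x$. So $\Sigma_x\cap V$ contains a graph $z=\gamma_x(u)$ through $x$, over an open disk with rational center and radius. Since $\mu(V)>0$, one disk serves for all $x$ in a set $A$ of positive outer measure.

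For $x,x'\in A$, apply (\ref{below}) with $a=x'$ and then with $a=x$:
$$\gamma_x(u(x'))\le\gamma_{x'}(u(x')),\qquad \gamma_{x'}(u(x))\le\gamma_x(u(x)).$$
By the intermediate value theorem, the two graphs meet. Hence, for some $|s|\le2$,
\begin{equation}\label{asym}
d(\phi_1^rx',\phi_1^{r+s}x)\to0\quad\hbox{exponentially as } r\to\infty .
\end{equation}

Fix $x\in A$, and let $Z$ be the set of all $x'$ satisfying (\ref{asym}) for some $|s|\le 2$. It is the union over $k\geq1$ of the closed sets on which, for some such $s$, the distance is at most $ke^{-r/k}$ for all $r\ge0$. It contains $A$, so $\mu(Z)>0$. By Poincar\'e recurrence, some $x'\in Z$ returns to $Z$ at a time greater than $4$. Comparing (\ref{asym}) for $x'$ and for its return gives $c>0$ with $d(\phi_1^{r+c}x,\phi_1^rx)\to0$. Thus $\phi_1^c$ fixes every point of $\omega(x)=K$, including $x$. So $K$ is a closed orbit, a contradiction.
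\end{proof}

The exponents of $\mu$ add up to $\int\operatorname{div}f_1\,d\mu$, so Theorem~\ref{exponent} covers dissipative flows. If the pair is twisted along a nonempty compact invariant set on which $\operatorname{div}f_1<0$, then the set contains a closed orbit or each of its neighborhoods contains two-cycles.

For an arbitrary flow, let $p$ be recurrent and not periodic, with the pair twisted along $K(p)$. Theorems \ref{PB} and \ref{exponent} show that two-cycles with arbitrarily short pulses accumulate on $p$, unless $K(p)$ is a torus or an exceptional minimal set whose ergodic measures have only zero exponents. We call such sets \emp{neutral}.

For conservative flows no assumption on exponents is needed.

\begin{theorem}\label{conservative}
Let $f_1$ be nonwandering, and let the pair be twisted along $M$. Then a generic point is closable, or lies on a closed orbit, or has a Lipschitz torus as its orbit closure. If in addition $H^1(M;\R)=0$ and $f_2$ preserves volume, then a generic point is closable or lies on a closed orbit.
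\end{theorem}

\begin{proof}
Let $p\in\mathcal G$ be a point that is not closable. By the proof of Theorem~\ref{PB}, $K=K(p)$ is a sheet for every $v_\kappa$. By Theorem~\ref{rare} it is a closed orbit or a torus.

Suppose it is a torus and the additional hypotheses hold. Being two-sided, $K$ separates $M$. It is locally a Lipschitz graph in flow boxes for $v_\kappa$. So $v_\kappa$ is transverse to $K$ wherever $K$ has a tangent plane, and it points to the same side of $K$ throughout. This side does not depend on $\kappa$, because the functions $\kappa$ form a convex set.

Letting $\kappa$ tend to zero through constants shows that the normal component of $f_2$ toward this side is nonnegative almost everywhere. Choosing $\kappa$ to vanish near a twist point of $K$ shows that it is positive on a set of positive area. Thus $f_2$ has nonzero flux through $K$, which contradicts the divergence theorem.
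\end{proof}

The exceptions are needed. On $\R^3/\mathbb Z^3$ take
$$f_1=\partial_x+\alpha\,\partial_y,\qquad f_2=\partial_z+\sin(2\pi x)\,\partial_y .$$
This pair is twisted and preserves volume. Since $z$ is constant along $f_1$, no two-cycle has a pulse shorter than $1$. All exponents vanish. The orbits are closed if $\alpha$ is rational and fill tori otherwise.

Finally we allow zeros, and points where the fields are parallel, at the price of choosing $f_2$ generically. Let $\mathcal X$ be either the space of all smooth fields or the space of volume preserving ones, with the $C^\infty$ topology.

\begin{theorem}\label{generic}
Let $f_1$ be any nonwandering field with tame zeros. For generic $f_2\in\mathcal X$, a generic point is closable, or lies on a closed orbit, or has a Lipschitz torus as its orbit closure. The tori can be omitted if $H^1(M;\R)=0$ and $\mathcal X$ is the space of volume preserving fields.
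\end{theorem}

\begin{proof}
Let $\mathcal G'$ be the set of $p\in\mathcal G$ for which $K(p)$ is a sheet for no field in $\mathcal X$. By Theorem~\ref{rare}, the other points of $\mathcal G$ have closed orbits or Lipschitz tori as orbit closures. A separating torus cannot be a sheet for a volume preserving field, since the flux would be nonzero. So it suffices to show that, for generic $f_2$, the points of $\mathcal G'$ that are not closable form a meager set.

Let $O_\epsilon\subset\mathcal X\times M$ be the interior of the set of $(g,p)$ such that $p$ is on the coasting arc of a two-cycle of $(f_1,g)$ with pulse shorter than $\epsilon$. Fix $p\in\mathcal G'$. We claim that the open set $\{g:(g,p)\in O_\epsilon\}$ is dense.

Given $f_2\in\mathcal X$, the set $K(p)$ contains $\delta$-chords for $f_2$ for every $\delta$. By recurrence, we can move their ends onto the orbit of $p$, with the first end after $p$ and the second before it. Passing to a subsequence gives $a_n\ne b_n$ and $t_n\to0^+$ with
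$$a_n\to q,\qquad (b_n-a_n)/t_n\to f_2(q)$$
in a volume preserving chart at some point $q$.

For $w\in\R^3$ put $V_w=\operatorname{curl}(\frac12\chi\,w\times x)$ in this chart, where $\chi$ is a cutoff equal to $1$ near $q$. This field preserves volume and equals $w$ near $q$. As in \cite{J1}, we divide out the time. The quotient
$$\frac{\phi^t_{f_2+V_w}(x)-x}{t}$$
extends smoothly to $t=0$, with value $f_2(x)+w$. The implicit function theorem gives $w_n\to0$ such that $g=f_2+V_{w_n}$ carries $a_n$ to $b_n$ in time $t_n$. Fix a large $n$ and drop the index. We have a two-cycle of $(f_1,g)$ through $p$, with $t<\epsilon$.

This two-cycle solves $\phi_g^t\phi_1^s(p)=\phi_1^{s'}(p)$ with $s'<0<s$. The solution $(s,t,s')$ persists under small changes of $g$ and $p$ provided that
$$D\phi_g^t\,f_1(a),\qquad g(b),\qquad f_1(b)$$
are independent. To arrange this, replace $g$ by $H_*g$, where $H$ is a volume preserving diffeomorphism near the identity which fixes $a$ and $b$. Its derivatives $H_a,H_b$ at these points can be any matrices of determinant one near the identity. The condition becomes independence of
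$$D\phi_g^t\,H_a^{-1}f_1(a),\qquad g(b),\qquad H_b^{-1}f_1(b).$$
The middle vector is nonzero since $a\ne b$, and the other two range independently over open sets. This proves the claim.

Choose a countable dense subset $\{p_j\}$ of $\mathcal G'$. For generic $f_2$, each open set $U_k=\{p:(f_2,p)\in O_{1/k}\}$ contains every $p_j$. Then $\mathcal G'\setminus U_k$ lies in the boundary of $U_k$, which is nowhere dense. The points of $\bigcap_kU_k$ are closable.
\end{proof}

In particular, let $f_1$ be any smooth volume preserving counterexample to the Seifert conjecture on $S^3$, such as that of \cite{Se}. It has no closed orbit. Yet for a generic volume preserving $f_2$, a generic point of $S^3$ lies on two-cycles with arbitrarily short pulses.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three Questions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

The results above do not settle what happens near neutral sets of general flows. Can a neutral exceptional set of a smooth twisted pair have a neighborhood free of two-cycles and closed orbits? Does a $C^\infty$ small change of both fields always produce a two-cycle near a neutral set?

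Theorem~\ref{conservative} concerns Baire category. For volume preserving $f_1$, does it hold for almost every point? By Theorem~\ref{PB}, it would suffice to show that the exceptional sheets fill a set of volume zero.

In dimension $n>3$, the length and timing of one pulse no longer reach an open set of orbits. How many pulses are needed there, and which invariant sets take the place of the tori?

\end{document}
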